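\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Formation-Controlled Unfolding without Extra Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimensionality reduction by interacting agents seeks an embedding in which neighbor points hold together and remote points repel. The potentials are nonconvex, and the usual remedy for their spurious local minima is to add dimensions. Motivated by the formation-controlled model of Jeong, Jung and Lee, we propose a dynamical system with cables between neighbors and a linear repulsion from as few as two random remote points, and we prove that it needs no extra dimension. Let the data be an isometric image of a $d$-dimensional sample whose density is log-concave and close to a Gaussian. For every target dimension $k\ge d$, and for $k<d$ under an eigenvalue gap, the potential of a large sample has exactly one local minimizer up to rigid motion. The flow converges to it from almost every initial guess, and it approximates the leading principal components of the hidden coordinates. For $k=d=1$ the same holds for every smooth log-concave density, and it fails for a density with three clusters. The key step is that every stable equilibrium in Gaussian space is linear.

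\smallskip
\noindent \textbf{Keywords.} Dimensionality reduction, Manifold learning, Formation control, Benign landscape, Maximum variance unfolding
\end{abstract}

\tableofcontents

\section{Introduction}
Dimensionality reduction replaces high dimensional measurements by a few coordinates that keep their geometry. A standard assumption is that the measurements are a bent copy of a flat sample, like a sheet of paper rolled up in space. Short distances can then be read from the data, and the task is to unroll the sheet.

Spectral and semidefinite methods do this by a global computation. Force-directed methods move the points directly in the target space, each under the influence of a few others. They are cheap and decentralized, but the sheet can get stuck in a folded position. Jeong, Jung and Lee~\cite{JJL} viewed such a method as a formation control problem. They observed that folds are equilibria of the neighbor forces, added a repulsion from a few random remote points, and found numerically that the data unfold in the target dimension. Their analysis leaves open whether remote repulsion can be guaranteed to do so.

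In this paper, we prove such a guarantee for a model with the same two parts and different force laws. The main result, Theorem~\ref{thm:main}, concerns the finite particle system. It applies to hidden densities that are log-concave and close to a Gaussian of arbitrary covariance, however the sheet is bent. For large samples, all equilibria other than one formation are strict saddles, almost every trajectory converges to that formation, and the formation approximates the principal components of the hidden flat coordinates. The target dimension may be equal to the intrinsic dimension or smaller. Two remote points per agent suffice, and no remote distance is needed. For curves mapped to a line, the result holds for all smooth log-concave densities.

The mechanism is that a fold can slide along the sheet, and this motion requires no additional dimension. Under a Gaussian density, some sliding motion destabilizes every nonlinear equilibrium. The proof does not cover the original force laws of~\cite{JJL}, nor densities far from Gaussian in dimension two or more. Some condition on the density is necessary, by Proposition~\ref{prop:clusters}.

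Section 2 recalls related models and what is known about their local minima. Section 3 defines the system, and Section 4 contains the analysis. Section 5 treats the time-discrete scheme and two examples, and Section 6 lists what remains open.

\section{Related Models}
Let $\bfx_1,\ldots,\bfx_n\in\mbR^D$ lie on a manifold of \emph{intrinsic dimension} $d$. We look for $\bfy_1,\ldots,\bfy_n\in\mbR^k$, and call $k$ the \emph{target dimension}. We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and cardinality, and $s_+=\max(s,0)$.

The model of~\cite{JJL} descends potentials of the form
\begin{equation}\label{model:JJL}
\sum_{j\in\mcN_i}\big(d_{ij}-|\bfy_i-\bfy_j|\big)^2+\lambda\sum_{j\in\mcR_i}\big(\tilde d_{ij}-|\bfy_i-\bfy_j|\big)_+^2 .
\end{equation}
Here $\mcN_i$ is the set of neighbors, $\mcR_i$ is a random set of remote points, and $\tilde d_{ij}$ is an estimate or a lower bound of the geodesic distance. Similar combinations of local and remote terms appear in~\cite{Chalmers, AX}. The flow of the neighbor term is shown in~\cite{JJL} to converge to some equilibrium. In formation control, almost global convergence to the prescribed edge lengths is known for triangulated graphs~\cite{CBB}, but these lengths do not exclude flipped triangles. For the many critical points of the t-SNE energy, see~\cite{HM}.

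The strongest results on local minima concern the squared stress $\sum_{i<j}(d_{ij}^2-|\bfy_i-\bfy_j|^2)^2$, where \emph{all} distances of a configuration in $\mbR^d$ are given. It can have spurious local minima when $k=d$~\cite{Song, CMRB}. Criscitiello, McRae, Rebjock and Boumal~\cite{CMRB} proved that it has none for Gaussian points when $k$ is at least of order $d+\log n$, with a constant depending on the covariance. The condition was improved, for all configurations, to $k\ge 2(d+1)$ in~\cite{Cris} and to $k\ge d+1$ in~\cite{YZ}. Our theorem concerns a different potential. It uses only local distances and allows $k\le d$.

The closest model to ours is Maximum Variance Unfolding (MVU)~\cite{WS}. In its inequality form, it solves
\[
\max\ \sum_{i,j}|\bfy_i-\bfy_j|^2\quad\text{subject to}\quad|\bfy_i-\bfy_j|\le d_{ij},\quad j\in\mcN_i .
\]
With $k=n$ this is a semidefinite program, whose mechanical interpretation is given in~\cite{SBXD}. Arias-Castro and Pelletier~\cite{ACP} proved that global maximizers recover the hidden coordinates on manifolds isometric to convex sets. Fixing a small $k$ gives a nonconvex factorization in the sense of~\cite{BM}. We know of no earlier result that excludes spurious local optima for it, or for a penalized version, at $k\le d$. The classical result of this kind for linear maps is due to Baldi and Hornik~\cite{BH}.

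Two ideas in our proof have a history. The use of translations to destabilize a pattern goes back to Casten and Holland~\cite{CH} and Matano~\cite{Matano}. It was applied to hypersurfaces in Gaussian space in~\cite{CM, MR}. The comparison of graph energies and continuum energies through a coupling follows Garc\'ia Trillos and Slep\v{c}ev~\cite{GTS}. We have to apply it to all stable equilibria and to their Hessians, and not only to minimizers.

\section{Proposed Model}
We make the following assumptions on the data throughout. The set $\Omega\subset\mbR^d$ is bounded, open and convex. The function $\rho$ is a probability density on $\Omega$ that is continuous and positive on $\overline\Omega$; we call such a density \emph{admissible} and extend it by zero. The map $\iota:\overline\Omega\to\mbR^D$ is injective and $C^1$, with $\nabla\iota^T\nabla\iota=\Id$. The hidden points $\bfz_1,\bfz_2,\ldots$ are independent with density $\rho$, and $\bfx_i=\iota(\bfz_i)$.

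Put $d_{ij}=|\bfx_i-\bfx_j|$. The \emph{neighbor} points are
\[
\mcN_i=\{j\ne i: d_{ij}\le\eps_n\},\qquad\text{where}\quad\eps_n\to0,\quad n\eps_n^d/\log n\to\infty .
\]
Thus the degrees need to grow only slightly faster than $\log n$. Convexity gives $d_{ij}\le|\bfz_i-\bfz_j|$. By compactness, $|\bfz_i-\bfz_j|/d_{ij}\to1$ uniformly over neighbor pairs. For a fixed $m\ge1$, the \emph{remote} points are
\[
\mcR_i=\{i\pm1,\ldots,i\pm m\}\pmod n .
\]
Since the sample comes in random order, these are $2m$ random points.

For $\lambda>0$ we consider the potential
\begin{equation}\label{model:potential}
\phi_n(\bfy)=\frac1n\sum_{i=1}^n\bigg[\frac1{|\mcN_i|}\sum_{j\in\mcN_i}\Phi\Big(\frac{\bfy_j-\bfy_i}{d_{ij}}\Big)-\frac{\lambda}{8m}\sum_{j\in\mcR_i}|\bfy_i-\bfy_j|^2\bigg],
\end{equation}
where
\[
\Phi(\xi)=\frac13(|\xi|-1)_+^3+\frac{\lambda^2}2|\xi|^2 .
\]
Let $a(s)=\lambda^2+(s-1)_+^2/s$, with $a(0)=\lambda^2$. The gradient flow $\dot\bfy_i=-n\nabla_{\bfy_i}\phi_n$ is
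\begin{equation}\label{model:flow}
\begin{split}
\frac{d\bfy_i}{dt}={}&\sum_{j\in\mcN_i}\Big(\frac1{|\mcN_i|}+\frac1{|\mcN_j|}\Big)\,a\Big(\frac{|\bfy_j-\bfy_i|}{d_{ij}}\Big)\frac{\bfy_j-\bfy_i}{d_{ij}^2}\\
&+\frac{\lambda}{2m}\sum_{j\in\mcR_i}(\bfy_i-\bfy_j).
\end{split}
\end{equation}

Compared with~\eqref{model:JJL}, the positive part has moved from the remote term to the neighbor term. Neighbors are joined by cables, which resist stretching but not compression, so the neighbor potential is convex. The third power makes it $C^2$, and the small quadratic term makes it uniformly convex. The remote term pulls the cables taut without using any distance. For small $\lambda$, \eqref{model:potential} is a penalized form of MVU with a sparse random estimate of the variance.

\section{Mathematical Properties of the Model}
We first classify the stable equilibria of continuum versions of the model, and then transfer the classification to finite samples. The positive constants $c,C$ may depend on $\lambda$, except where we let $\lambda\to0$.

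With $b(s)=(s^2-1)_+/s^3$ and $b(0)=0$, we have
\[
\nabla\Phi(\xi)=a(|\xi|)\xi,\qquad\nabla^2\Phi(\xi)=a(|\xi|)\Id+b(|\xi|)\xi\xi^T .
\]
The Hessian is globally Lipschitz, and
\begin{equation}\label{eq:growth}
c(1+|\xi|)\Id\preceq\nabla^2\Phi(\xi)\preceq C(1+|\xi|)\Id .
\end{equation}
Integration along a segment gives
\begin{equation}\label{eq:monotone}
\big(\nabla\Phi(\xi)-\nabla\Phi(\zeta)\big)\cdot(\xi-\zeta)\ge c|\xi-\zeta|^3 .
\end{equation}
Also $\Phi(\xi)=f(|\xi|^2)$ for a convex function $f$, with $f'(s^2)=a(s)/2$ and $f''(s^2)=b(s)/4$.

We use one notation for two kinds of \emph{systems}. In each, a function $u$ has a random \emph{value}, again denoted by $u$, and a random \emph{slope} $\partial u$. There is also a nonnegative symmetric bilinear form $R$.
\begin{itemize}
\item In the \emph{sample system}, $I$ is uniform in $\{1,\ldots,n\}$ and $J$ is uniform in $\mcN_I$. For $u_i=u(\bfz_i)$, the value is $u_I$, the slope is $(u_J-u_I)/d_{IJ}$, and $R(u,u)=\frac1{4mn}\sum_i\sum_{j\in\mcR_i}|u_i-u_j|^2$.
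\item In the \emph{continuum system} $\mcS(\rho)$ of an admissible or Gaussian density, $Z$ has density $\rho$ and $e$ is an independent uniform unit vector. The value is $u(Z)$, the slope is $\nabla u(Z)e$, and $R(u,u)=\Var u=\E|u-\E u|^2$.
\end{itemize}
The norms $\|\cdot\|_p$ are those of random variables, and $R(u,u)\le2\|u\|_2^2$ in both cases. For $p=2,3$, let $X_p$ be the space of $\mbR^k$-valued functions with finite norm $\|u\|_2+\|\partial u\|_p$. In the continuum it is a Sobolev space, in which the restrictions of $\mcT=C_c^\infty(\mbR^d;\mbR^k)$ are dense.

For $y\in X_3$, the potential and its variations are
\begin{align*}
\phi(y)&=\E\,\Phi(\partial y)-\tfrac\lambda2R(y,y),\\
\phi'(y)v&=\E\,\nabla\Phi(\partial y)\cdot\partial v-\lambda R(y,v),\\
\phi''(y)[v]&=\E\,\nabla^2\Phi(\partial y)[\partial v,\partial v]-\lambda R(v,v).
\end{align*}
For the sample system, $\phi$ is~\eqref{model:potential}. Both variations are continuous in $v\in X_3$. The second also makes sense for $v\in X_2$, with $+\infty$ allowed.

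An \emph{equilibrium} is a $y\in X_3$ with $\E y=0$ and $\phi'(y)=0$. It is \emph{stable} if $\phi''(y)\ge0$ on $X_3$. The directions orthogonal to the rigid motions of $y$ form the space
\[
N(y)=\{v\in X_2:\ \E v=0,\ \E[vy^T]\text{ is symmetric}\}.
\]
We call a system \emph{benign} if it has a stable equilibrium $y^*$ such that all stable equilibria are of the form $Oy^*$ with $O\in O(k)$, and $\phi''(y^*)[v]>0$ for all nonzero $v\in N(y^*)$.

We will also use the stress form of rigidity theory~\cite{Connelly},
\[
L_y[v]=\E\,a(|\partial y|)|\partial v|^2-\lambda R(v,v).
\]
At an equilibrium $L_y[y]=0$. Hence the convexity of $f$ gives
\begin{equation}\label{eq:certificate}
\phi(v)-\phi(y)\ge\tfrac12L_y[v]
\end{equation}
for $v$ with values in a Euclidean space of any dimension.

Let $\gamma$ be the centered Gaussian density with covariance $\Sigma=\diag(\sigma_1,\ldots,\sigma_d)$, where $\sigma_1\ge\cdots\ge\sigma_d>0$. The next theorem is the core of the paper.

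\begin{thm}\label{thm:linear}
For all $d,k\ge1$ and $\lambda>0$, every stable equilibrium of $\mcS(\gamma)$ is a linear map.
\end{thm}

\begin{proof}
For $A\in\mbR^{k\times d}$ let $W(A)=\E\,\Phi(Ae)$. The quantity $\E|Ae||A'e|^2$ is positive for nonzero $A,A'$, so it is at least $c|A||A'|^2$ by compactness. Hence by~\eqref{eq:growth} the eigenvalues of $W''(A)$ are comparable to $1+|A|$. Let $y$ be a stable equilibrium, $P=W'(\nabla y)$ and $\mcA=W''(\nabla y)$. Then
\begin{equation}\label{eq:EL}
\int\gamma\,P:\nabla v=\lambda\int\gamma\,y\cdot v,\qquad v\in X_3 .
\end{equation}
We want to test stability with the sliding motion $u=(\nabla y)w$, where $w\in\mbR^d$ is fixed.

First, we justify differentiating~\eqref{eq:EL}. Let $\delta_hg=(g(\cdot+hw)-g)/h$, let $\chi$ be a smooth compactly supported cutoff, and put $M_h=1+|\nabla y|+|\nabla y(\cdot+hw)|$. We have $\delta_hP=\mcA_h\delta_h\nabla y$, where $\mcA_h$ is an average of $W''$ over a segment and has eigenvalues comparable to $M_h$. Taking the difference quotient of~\eqref{eq:EL} gives
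\begin{equation}\label{eq:dq}
\int\big(\gamma(\cdot+hw)\mcA_h\delta_h\nabla y+(\delta_h\gamma)P\big):\nabla(\chi^2\delta_hy)=\lambda\int\delta_h(\gamma y)\cdot\chi^2\delta_hy .
\end{equation}
Here $|P|\le CM_h^2$, and $M_h$ and $\delta_hy$ converge in $L^3_{\rm loc}$ as $h\to0$. Young's inequality therefore bounds $\int\chi^2M_h|\delta_h\nabla y|^2$ uniformly in $h$.

For $F(A)=(1+|A|^2)^{1/4}A$, the function $|\delta_hF(\nabla y)|^2$ is pointwise comparable to $M_h|\delta_h\nabla y|^2$. Thus $\nabla y$ and $F(\nabla y)$ lie in $W^{1,2}_{\rm loc}$, and their difference quotients converge in $L^2_{\rm loc}$. In particular, $M_h|\delta_h\nabla y|^2$ is locally uniformly integrable. By Vitali's theorem and H\"older's inequality,
\begin{equation}\label{eq:strong}
M_h^{1/2}\delta_h\nabla y\to M_0^{1/2}\nabla u,\qquad M_h^{1/2}\delta_hy\to M_0^{1/2}u\qquad\text{in }L^2_{\rm loc}.
\end{equation}
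The coefficients $\mcA_h/M_h$ and $\mcA/M_h$ are bounded and converge locally in measure to $\mcA/M_0$, and $P/M_h^{1/2}$ converges in $L^2_{\rm loc}$. These facts justify the three limits $h\to0$ below.

Next, let $\ell(z)=z\cdot\Sigma^{-1}w$, so that $w\cdot\nabla\gamma=-\ell\gamma$. Add the limit of~\eqref{eq:dq} to the limit of~\eqref{eq:EL} with $v=\ell\chi^2\delta_hy$. The terms with the factor $\ell$ cancel, and we get
\begin{equation}\label{eq:jacobi}
\E\,\mcA[\nabla u,\nabla(\chi^2u)]+\E\,\chi^2u\cdot P\Sigma^{-1}w=\lambda\E\,\chi^2|u|^2 .
\end{equation}
The limit of $\phi''(y)[\chi\delta_hy]\ge0$ reads
\[
\E\,\mcA[\nabla u,\nabla(\chi^2u)]+\E\,\mcA[u\otimes\nabla\chi,u\otimes\nabla\chi]\ge\lambda\E\,\chi^2|u|^2-\lambda|\E\chi u|^2 .
\]
Subtract~\eqref{eq:jacobi}, and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. Since $\E|\nabla y|^3<\infty$, we obtain
\[
\E\big[(\nabla y)w\cdot P\Sigma^{-1}w\big]\le\lambda|Bw|^2,\qquad B:=\E\nabla y .
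\]

Finally, sum this inequality over the columns $w$ of $\Sigma^{1/2}$, and use~\eqref{eq:EL} with $v=y$:
\[
\lambda\E|y|^2=\E\,P:\nabla y\le\lambda\tr(B\Sigma B^T).
\]
Gaussian integration by parts gives $\E[yZ^T]=B\Sigma$. Hence
\[
\E|y-BZ|^2=\E|y|^2-\tr(B\Sigma B^T)\le0 .\qedhere
\]
\end{proof}

We now identify the linear map. Let $r=\min(k,d)$, and let $\Pi z=(z_1,\ldots,z_r,0,\ldots,0)\in\mbR^k$ be the vector of leading principal components. From here on we assume
\begin{equation}\label{eq:gap}
\sigma_k>\sigma_{k+1}\qquad\text{if }k<d .
\end{equation}

\begin{prop}\label{prop:gauss}
For small $\lambda$, the system $\mcS(\gamma)$ is benign with $y^*(z)=B_\lambda z$, where $B_\lambda\to\Pi$ as $\lambda\to0$.
\end{prop}

\begin{proof}
On linear maps the potential is $G(B)=W(B)-\frac\lambda2\tr(B\Sigma B^T)$. With $T=\E[a(|Be|)ee^T]$,
\begin{equation}\label{eq:G}
\begin{split}
G'(B)&=B(T-\lambda\Sigma),\\
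G''(B)[A]&=\tr\big(A(T-\lambda\Sigma)A^T\big)+\E\,b(|Be|)(Be\cdot Ae)^2 .
\end{split}
\end{equation}
Let $Bz$ be a stable equilibrium and $Q=B^TB$. By sign symmetry of $e$, the matrix $T$ is diagonal in every orthonormal eigenbasis of $Q$. Since $QT=\lambda Q\Sigma$, the matrices $Q$ and $\Sigma$ commute. After an orthogonal change of coordinates within the eigenspaces of $\Sigma$, we have $Q=\diag(q_i)$ and $T=\diag(t_i)$, with $q_i$ nonincreasing on each eigenspace.

Composing $B$ with the rotation by an angle $\alpha$ in the $(i,j)$ plane of $\mbR^d$ preserves $W$ and changes $G$ by
\begin{equation}\label{eq:rotation}
\tfrac\lambda2(q_i-q_j)(\sigma_i-\sigma_j)\sin^2\alpha .
\end{equation}
Stability gives $q_1\ge\cdots\ge q_d$, and so $q_i=0$ for $i>r$. If $q_i>0$, then $t_i=\lambda\sigma_i$. If $q_i=0$ and $i\le r$, then $B$ is not onto. In that case we take for $A$ a matrix whose only nonzero column is the $i$th and is orthogonal to the range of $B$, and \eqref{eq:G} gives $t_i\ge\lambda\sigma_i$. These are the optimality conditions on $[0,\infty)^r$ for the convex coercive function
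\[
g(q)=\frac13\E\Big(\Big(\sum_{i\le r}q_ie_i^2\Big)^{1/2}-1\Big)_+^3-\frac12\sum_{i\le r}\beta_iq_i,\qquad\beta_i=\lambda\sigma_i-\frac{\lambda^2}d,
\]
whose partial derivatives are $(t_i-\lambda\sigma_i)/2$.

Take $\lambda$ so small that all $\beta_i>0$. Every minimizer of $g$ has $\bar q:=\max_iq_i>1$, since otherwise $\partial_ig<0$. The Hessian of $g$ is then positive definite there, because $f''(\sum q_ie_i^2)>0$ on a nonempty open set of unit vectors. So the minimizer is unique. By uniqueness and~\eqref{eq:gap}, $Q$ is scalar on each eigenspace of $\Sigma$, and the change of coordinates did not alter it. Hence $Q$ is determined, and so is $B$ up to $O(k)$.

The inequality $g(q)\le g(1,\ldots,1)$ gives
\[
0\le\tfrac13\E\big(\sqrt{\bar q}\,|e_1|-1\big)_+^3\le\tfrac12\sum_{i\le r}\beta_i(q_i-1)\le\tfrac12r\lambda\sigma_1(\bar q-1).
\]
This forces $\bar q\to1$ as $\lambda\to0$. The ratios $\beta_i/\beta_j$ stay bounded, so all $q_i\to1$ for $i\le r$.

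Conversely, let $B=B_\lambda$ have the diagonal entries $\sqrt{q_1},\ldots,\sqrt{q_r}>0$ and zeros elsewhere. Then $W'(B)=\lambda B\Sigma$, and $Bz$ satisfies~\eqref{eq:EL} by integration by parts. Let $A^\flat$ be $A$ with the columns after the $r$th replaced by zero. By sign symmetry, each entry $A_{ij}$ with $j>r$ decouples from all other entries in~\eqref{eq:G}. Its coefficient can be read from~\eqref{eq:rotation}, which gives
\[
G''(B)[A]=\E\,b(|Be|)(Be\cdot A^\flat e)^2+\lambda\sum_{i\le r<j}(\sigma_i-\sigma_j)A_{ij}^2\ge0 .
\]
Equality requires that $A=A^\flat$ and that $B^TA$ is skew. Then $A=SB$ for a skew matrix $S$. For general $v\in X_2$,
\[
\phi''(Bz)[v]=\E\,G''(B)[\nabla v]+\lambda\big(\E\tr(\nabla v\,\Sigma\,\nabla v^T)-\Var v\big).
\]
By the Gaussian Poincar\'e inequality, the last term is nonnegative and vanishes only for affine $v$. Thus $Bz$ is stable, and its centered null directions are the maps $SBz$. These are orthogonal to $N(Bz)$. Together with Theorem~\ref{thm:linear}, this proves the claim.
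\end{proof}

For curves, the Gaussian can be replaced by any smooth log-concave density. We begin with a compactness remark.

\begin{lem}\label{lem:stiff}
Let $k=d=1$, let $\rho$ be admissible, and let $v$ be $1$-Lipschitz. Suppose that $\E y_\lambda=0$ and $\phi(y_\lambda)\le\phi(v)$ along a sequence $\lambda\to0$. Then $\|(|y_\lambda'|-1)_+\|_3\to0$, and a subsequence converges uniformly to a $1$-Lipschitz function with variance at least $\Var v$.
\end{lem}

\begin{proof}
The hypothesis gives
\[
\tfrac13\E(|y_\lambda'|-1)_+^3+\tfrac\lambda2\Var v\le\tfrac{\lambda^2}2+\tfrac\lambda2\Var y_\lambda .
\]
Since $\Var y_\lambda\le C\|y_\lambda'\|_3^2$, the sequence is bounded in $W^{1,3}(\Omega)$. The claims follow from the same inequality and the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{prop}\label{prop:curve}
Let $k=d=1$, and let $\rho=e^{-V}$ be admissible with mean zero, where $V\in C^2(\overline\Omega)$ is convex. For $\lambda<\Var Z$ the system $\mcS(\rho)$ is benign. With a suitable sign, $y^*\to z$ in $X_2$ as $\lambda\to0$.
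\end{prop}

\begin{proof}
A minimizer exists by the direct method, so there is a stable equilibrium. Let $y$ be any stable equilibrium. It is nonzero, since $\phi''(0)[z]=\lambda^2-\lambda\Var Z<0$. The function $p=\Phi'(y')$ vanishes at both ends of $\Omega$ and satisfies $p'=V'p-\lambda y$. As $\Phi'$ has a $C^1$ inverse, $y$ and $p$ are $C^2$. By uniqueness for this differential system, they have no common zero. So the zeros of $p$, including the endpoints, are simple.

We show that $y$ is monotone by a nodal argument in the manner of~\cite{CGS}. The function $u=y'$ has the sign of $p$ and satisfies
\[
-\big(\rho\,\Phi''(y')u'\big)'=\rho(\lambda u-V''p).
\]
Hence $\int\rho\,(\Phi''(y')u'^2-\lambda u^2)\le0$ on each interval between consecutive zeros of $u$. Suppose that there are at least two such intervals. Combine the restrictions of $u$ to the first two, with nonzero coefficients, into a function $v$ of mean zero. Then $\phi''(y)[v]\le0$, so $v$ minimizes the nonnegative form $\phi''(y)$. Its natural boundary condition gives $v'=0$, and hence $p'=0$, at the left endpoint. This is a contradiction. We may therefore assume $y'>0$ in $\Omega$.

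Let $\kappa(s,t)=\Cov(1_{Z>s},1_{Z>t})>0$. Then $\Var v=\iint\kappa(s,t)v'(s)v'(t)$, and the equilibrium equation is $\rho\,a(y')y'=\lambda\int\kappa(\cdot,t)y'(t)\,dt$. Therefore
\begin{equation}\label{eq:ground}
L_y[v]=\frac\lambda2\iint\kappa(s,t)\,y'(s)y'(t)\Big(\frac{v'(s)}{y'(s)}-\frac{v'(t)}{y'(t)}\Big)^2ds\,dt .
\end{equation}
For centered $v$ this is positive unless $v$ is a multiple of $y$. The choice $v=z$ gives $\E\,a(y')>\lambda^2$, so $y'>1$ somewhere. Thus
\[
\phi''(y)[v]=L_y[v]+\E\,b(y')y'^2v'^2>0
\]
for all nonconstant $v$. By~\eqref{eq:certificate}, all stable equilibria are global minimizers and are proportional to each other. The factor is $\pm1$, since $t\mapsto\phi(\sqrt t\,y)$ is convex, and strictly so near $t=1$.

Finally, apply Lemma~\ref{lem:stiff} with $v=z$. The only centered nondecreasing $1$-Lipschitz function with variance at least $\Var Z$ is $z$, so $y\to z$ uniformly. Since $(y'-1)_+\to0$ in $L^3$ and $y'\ge0$, it follows that $y'\to1$ in $L^2$.
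\end{proof}

We now turn to approximation. We say that systems $\mcS_n$ \emph{converge} to a continuum system $\mcS$ if their random variables can be placed on one probability space so that the following hold.
\begin{enumerate}
\item[(C1)] For $v\in\mcT$, the value and slope of $v$ in $\mcS_n$ are uniformly bounded and converge in probability to those in $\mcS$. Moreover, $R_n(v,v)\to R(v,v)$.
\item[(C2)] If $u_n$ is bounded in $X_2(\mcS_n)$ along a subsequence, then there are a further subsequence and $u\in X_2(\mcS)$ such that $u_n\to u$ in $L^2$ and $\E[\partial u_n\cdot g]\to\E[\partial u\cdot g]$ for all square integrable $g=g(Z,e)$.
\end{enumerate}
We record two consequences. If $u_n\to u$ and $v_n\to v$ in $L^2$, then $R_n(u_n,v_n)\to R(u,v)$, by approximation with $\mcT$. Also, for large $n$,
\begin{equation}\label{eq:poincare}
\|u-\E u\|_2\le C\|\partial u\|_2\qquad\text{in }\mcS_n .
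\end{equation}
Otherwise (C2) would produce a centered function of norm one with zero gradient.

\begin{lem}\label{lem:density}
If admissible log-concave densities $\rho_n$ converge to $\gamma$ in $L^1(\mbR^d)$, then $\mcS(\rho_n)\to\mcS(\gamma)$.
\end{lem}

\begin{proof}
Use a maximal coupling of $Z_n$ and $Z$, and the same $e$. Then $Z_n=Z$ with probability tending to one, which gives (C1).

The convex functions $V_n=-\log\rho_n$ converge locally in measure to $-\log\gamma$. Hence they converge locally uniformly, since this follows for convex functions from convergence on a dense set~\cite[Theorem 10.8]{Rock}. Fix a large $L$. For large $n$, convexity shows that $V_n$ has radial slope at least $L/(4\sigma_1)$ outside the ball of radius $L$. On each ray, the weight $\omega(s)=s^{d-1}\rho_n(s\vartheta)$, $|\vartheta|=1$, thus satisfies
\begin{equation}\label{eq:tail}
\omega(s+t)\le \omega(s)\exp(-cLt),\qquad s\ge L,\ t\ge0 .
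\end{equation}
For smooth compactly supported $h$ vanishing on $[0,L]$, this gives
\[
\int h^2\omega=\int2h(s)h'(s)\int_s^\infty\omega(t)\,dt\,ds\le\frac CL\Big(\int h^2\omega\Big)^{1/2}\Big(\int h'^2\omega\Big)^{1/2}.
\]
With a cutoff between the radii $L$ and $L+1$, and by density, we obtain
\begin{equation}\label{eq:tight}
\int_{|z|>L+1}|u|^2\rho_n\le CL^{-2}\big(\|u\|_2^2+\|\partial u\|_2^2\big),\qquad u\in X_2 .
\end{equation}

Let $u_n$ be bounded in $X_2$. A subsequence converges weakly in $W^{1,2}_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to some $u\in X_2(\mcS(\gamma))$. By~\eqref{eq:tight}, $\int|u_n-v|^2\rho_n\to\int|u-v|^2\gamma$ for $v\in\mcT$. Taking $v$ close to $u$ and using (C1), we get $u_n(Z_n)\to u(Z)$ in $L^2$. For the slopes it suffices to take $g$ bounded with bounded support. The event $Z_n\ne Z$ then contributes $o(1)$ by the Cauchy--Schwarz inequality, and local weak convergence applies on its complement.
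\end{proof}

\begin{lem}\label{lem:sample}
For admissible $\rho$, the sample systems converge almost surely to $\mcS(\rho)$.
\end{lem}

\begin{proof}
Write $\eps=\eps_n$. Divide $\mbR^d$ into cubes of side $\delta$, where $\delta/\eps\to0$ and $n\delta^d/\log n\to\infty$. By Bernstein's inequality and the Borel--Cantelli lemma, almost surely each cube $K$ contains $n\int_K\rho+o(n\delta^d)$ hidden points, uniformly in $K$. By the strong law, the empirical law of $(\bfz_i,\bfz_{i+l})$ converges almost surely to $\rho\otimes\rho$ for $1\le l\le m$. Fix a sample sequence with both properties. The second gives $R_n(v,v)\to\Var v$ for $v\in\mcT$. By the first and by convexity, a ball with center in $\Omega$ and radius in $[\eps/4,2\eps]$ contains between $cn\eps^d$ and $Cn\eps^d$ points.

First, we construct the coupling. Let $U$ be uniform in the unit ball and independent of $Z$, and put $e=U/|U|$. Choose indices $I'$ and $J'$ independently and uniformly among the points in the cubes containing $Z$ and $Z+\eps U$, whenever these cubes contain points. Call a pair $i\ne j$ \emph{regular} if $\bfz_i$ is farther than $3\eps$ from the boundary of $\Omega$ and $|\bfz_i-\bfz_j|<\eps-2\sqrt d\,\delta$. Each regular pair has probability
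\[
\frac{1+o(1)}{n^2\rho(\bfz_i)\,\mathrm{vol}(B_\eps)},
\]
uniformly, under the laws of both $(I,J)$ and $(I',J')$. Here $B_\eps$ is a ball of radius $\eps$. The pair $(I,J)$ is regular with probability tending to one. So we can couple the pairs to be equal with probability tending to one. On that event $\bfz_I=Z+o(\eps)$ and $\bfz_J-\bfz_I=\eps U+o(\eps)$, which gives (C1).

Next, let $u=u_n$ be bounded in $X_2$, and put $\Delta_i=|\mcN_i|^{-1}\sum_{j\in\mcN_i}|u_j-u_i|^2$. Then $\frac1n\sum_i\Delta_i\le C\eps^2$. Take a smooth $\chi\ge0$ supported in $B_{1/2}$ and equal to one on $B_{1/4}$, and define
\[
\tilde u_n(z)=\frac{\sum_j\chi((z-\bfz_j)/\eps)\,u_j}{\sum_j\chi((z-\bfz_j)/\eps)},\qquad z\in\Omega .
\]
The normalized weights are at most $C/(n\eps^d)$, and their gradients are at most $C/(n\eps^{d+1})$. If $|z-\bfz_i|<\eps/2$, only $i$ and its neighbors have positive weight, so
\begin{equation}\label{eq:interp}
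|\tilde u_n(z)-u_i|^2+\eps^2|\nabla\tilde u_n(z)|^2\le C\Delta_i .
\end{equation}
Integrate over these $z$ and sum over $i$. We find that $\tilde u_n$ is bounded in $W^{1,2}(\Omega)$, and that
\[
\frac1n\sum_i|u_i-v(\bfz_i)|^2\le C\int_\Omega|\tilde u_n-v|^2+C_v\eps^2,\qquad v\in\mcT .
\]
By Rellich's theorem, a subsequence of $\tilde u_n$ converges in $L^2(\Omega)$ to some $u_\infty\in W^{1,2}(\Omega)$. Taking $v$ close to $u_\infty$ and using (C1), we see that the values of $u_n$ converge to $u_\infty(Z)$ in $L^2$. Let $\bar u_n$ be the function equal on each interior cube to the average of the $u_i$ in that cube. Averaging~\eqref{eq:interp} over each cube shows that $\bar u_n\to u_\infty$ in $L^2_{\rm loc}(\Omega)$.

Finally, take $g=|U|\psi(Z,U)/\rho(Z)$, where $\psi$ is smooth with compact support in $\Omega\times(B_1\setminus\{0\})$. Such $g$ are dense among the square integrable functions of $(Z,U)$. For large $n$, the pair $(I',J')$ is regular on the event $g\ne0$, so its slope is bounded in $L^2$ on that event. We can therefore replace $(I,J)$ by $(I',J')$, and then $d_{I'J'}$ by $\eps|U|$, at a cost $o(1)$. Conditioning on $(Z,U)$ gives
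\begin{align*}
\E[\partial u_n\cdot g]&=\E\int\frac{\bar u_n(z+\eps U)-\bar u_n(z)}\eps\cdot\psi(z,U)\,dz+o(1)\\
&=\E\int\bar u_n(z)\cdot\frac{\psi(z-\eps U,U)-\psi(z,U)}\eps\,dz+o(1).
\end{align*}
The limit is $-\E\int u_\infty\cdot(\nabla_z\psi)U\,dz=\E[\partial u_\infty\cdot g]$.
\end{proof}

Convergence of the potentials alone would allow many shallow local minima. The next proposition excludes them.

\begin{prop}\label{prop:transfer}
Let $\mcS_n$ be sample systems, or continuum systems of admissible densities, that converge to a benign system $\mcS$. Then there is $c_0>0$ such that for large $n$ the potential $\phi_n$ of $\mcS_n$ has a centered minimizer $y_n^*$ with the following properties.
\begin{enumerate}[(i)]
\item $y_n^*\to y^*$ in $L^2$ and $\partial y_n^*\to\partial y^*$ in $L^3$.
\item $\phi_n''(y_n^*)[v]\ge c_0\|v\|_2^2$ for $v\in N(y_n^*)$.
\item Let $y\in X_3$ be centered and $0\le\tau\le c_0$. If $|\phi_n'(y)v|\le\tau\|v\|_2$ and $\phi_n''(y)[v]\ge-c_0\|v\|_2^2$ for all $v\in X_3$, then
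\[
\min_{O\in O(k)}\|Oy-y_n^*\|_2\le\tau/c_0 .
\]
\end{enumerate}
In particular, $\mcS_n$ is benign for large $n$.
\end{prop}

\begin{proof}
First, consider centered functions $y_n$ such that
\begin{equation}\label{eq:approx}
|\phi_n'(y_n)v|\le c_n\|v\|_2,\qquad\phi_n''(y_n)[v]\ge-c_n\|v\|_2^2,\qquad c_n\to0 .
\end{equation}
We claim that, along a subsequence, $y_n\to Oy^*$ in $L^2$ and $\partial y_n\to O\partial y^*$ in $L^3$ for some $O\in O(k)$.

Take $v=y_n$ in~\eqref{eq:approx}. By~\eqref{eq:monotone} and~\eqref{eq:poincare}, $\|\partial y_n\|_3^3\le C(1+\|\partial y_n\|_3^2)$. So $y_n$ is bounded in $X_3$. Its subsequential limit $y$ from (C2) lies in $X_3$ by duality. For $v\in\mcT$, \eqref{eq:monotone} and~\eqref{eq:approx} give, in $\mcS_n$,
\[
c\|\partial y_n-\partial v\|_3^3\le\lambda R_n(y_n,y_n-v)-\E\,\nabla\Phi(\partial v)\cdot(\partial y_n-\partial v)+o(1).
\]
The right side converges to $\lambda R(y,y-v)-\E\,\nabla\Phi(\partial v)\cdot(\partial y-\partial v)$, which tends to zero as $v\to y$ in $X_3$. With (C1), this proves $\partial y_n\to\partial y$ in $L^3$. Hence $\nabla\Phi(\partial y_n)$ converges in $L^{3/2}$ and $\nabla^2\Phi(\partial y_n)$ converges in $L^3$. We can now pass to the limit in both parts of~\eqref{eq:approx} for $v\in\mcT$. So $y$ is a stable equilibrium of $\mcS$, and the claim follows.

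Minimizers $y_n^*$ exist by~\eqref{eq:poincare} and the direct method. They satisfy~\eqref{eq:approx}. Choosing in each orbit the one closest to $y^*$ gives (i).

Next, let $\mcA_n\succeq\lambda^2\Id$ be random symmetric matrices that converge in $L^2$ to $\mcA=\nabla^2\Phi(\partial y^*)$. We claim that no subsequence admits $v_n\in N(y_n^*)$ with $\|v_n\|_2=1$ and
\begin{equation}\label{eq:degenerate}
\limsup\big(\E\,\mcA_n[\partial v_n,\partial v_n]-\lambda R_n(v_n,v_n)\big)\le0 .
\end{equation}
Such $v_n$ would be bounded in $X_2$, with a subsequential limit $v\in N(y^*)$ of norm one. For $g=\partial v\,1_{|\partial v|\le L}$,
\[
\E\,\mcA_n[\partial v_n,\partial v_n]\ge2\E\,\mcA_n[\partial v_n,g]-\E\,\mcA_n[g,g]\longrightarrow\E\,\mcA[g,g].
\]
Letting $L\to\infty$ gives $\phi''(y^*)[v]\le0$, which is impossible since $\mcS$ is benign. The choice $\mcA_n=\nabla^2\Phi(\partial y_n^*)$ proves (ii).

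Finally, suppose that (iii) fails for every $c_0$. Along a subsequence there are then $\tau_n\le c_n\to0$ and functions $y_n$ that violate (iii) with these constants. Rotate $y_n$ to be as close as possible to $y_n^*$. Then $v_n=y_n-y_n^*$ lies in $N(y_n^*)$, and $\|v_n\|_2>\tau_n/c_n$. By the first claim and the choice of rotation, we may assume that $y_n\to y^*$ and $\partial y_n\to\partial y^*$. Thus the matrices
\[
\mcA_n=\int_0^1\nabla^2\Phi(\partial y_n^*+t\,\partial v_n)\,dt
\]
converge to $\mcA$ in $L^3$. Since $\phi_n'(y_n^*)=0$,
\[
\E\,\mcA_n[\partial v_n,\partial v_n]-\lambda R_n(v_n,v_n)=\phi_n'(y_n)v_n\le\tau_n\|v_n\|_2\le c_n\|v_n\|_2^2 .
\]
After normalization this is~\eqref{eq:degenerate}, a contradiction.
\end{proof}

To pass from equilibria to trajectories, we recall two known results. The first is due to {\L}ojasiewicz and Kurdyka~\cite{Kurdyka}, with the discrete case in~\cite{ABS}. The second is in~\cite{Lee}.

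\begin{lem}\label{lem:known}
\begin{enumerate}[(i)]
\item Every bounded gradient trajectory of a $C^2$ semialgebraic function converges to a critical point. So does every bounded gradient descent sequence with a fixed step along which the function drops by at least a fixed positive multiple of the squared step length.
\item Let $\Psi$ be a $C^1$ map of an open subset of a Euclidean space into itself, with $\det\nabla\Psi\ne0$. The set of points whose iterates converge to a fixed point at which $\nabla\Psi$ has an eigenvalue of modulus greater than one has measure zero.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:main}
Let the data be as in Section 3, and fix an accuracy $\theta>0$. There are positive thresholds $\lambda_0$ and $\eta$ for which the following holds. Assume one of these two conditions.
\begin{enumerate}
\item[(G)] The dimensions $d,k\ge1$ are arbitrary, $\Sigma$ satisfies~\eqref{eq:gap}, $\lambda<\lambda_0(\Sigma,k,\theta)$, and $\rho$ is log-concave with $\|\rho-\gamma\|_{L^1}<\eta(\Sigma,k,\theta,\lambda)$.
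\item[(L)] We have $k=d=1$, $\rho$ has mean zero, $-\log\rho$ is convex and $C^2$ on $\overline\Omega$, and $\lambda<\lambda_0(\rho,\theta)$.
\end{enumerate}
Then almost surely there are $c>0$ and $n_0$ such that for all $n\ge n_0$:
\begin{enumerate}[(i)]
\item The potential~\eqref{model:potential} has a unique minimizer $\bfy^*$ up to rigid motion. At every other critical point its Hessian has an eigenvalue below $-c$, for the inner product $\frac1n\sum_iu_i\cdot v_i$.
\item After a rigid motion, $\bfy^*$ recovers the hidden principal components both globally and locally:
\[
\frac1n\sum_{i=1}^n\bigg[|\bfy_i^*-\Pi\bfz_i|^2+\frac1{|\mcN_i|}\sum_{j\in\mcN_i}\frac{|\bfy_j^*-\bfy_i^*-\Pi(\bfz_j-\bfz_i)|^2}{d_{ij}^2}\bigg]<\theta .
\]
\item Every solution of~\eqref{model:flow} exists for all $t\ge0$. For Lebesgue almost every initial guess in $\mbR^{nk}$, it converges to a rigid motion of $\bfy^*$, with error $O(e^{-ct})$ as $t\to\infty$.
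\end{enumerate}
\end{thm}

\begin{proof}
We first choose the thresholds so that $\mcS(\rho)$ is benign and
\begin{equation}\label{eq:accuracy}
\|y^*-\Pi Z\|_2^2+\|\partial y^*-\Pi e\|_2^2<\theta .
\end{equation}
Under (L), this is Proposition~\ref{prop:curve}. Under (G), Proposition~\ref{prop:gauss} gives both properties for $\gamma$ when $\lambda$ is small. If no $\eta$ worked, one of them would fail along a sequence of admissible log-concave densities $\rho_n\to\gamma$. This contradicts Lemma~\ref{lem:density} and Proposition~\ref{prop:transfer}, because $Z_n\to Z$ in $L^2$ by~\eqref{eq:tail}.

Now apply Proposition~\ref{prop:transfer} to the sample systems, using Lemma~\ref{lem:sample}. Its part (iii) with $\tau=0$ proves (i). Its part (i), together with (C1) and~\eqref{eq:accuracy}, proves (ii).

The flow preserves the center of mass, and $\phi_n$ is coercive on centered configurations by~\eqref{eq:poincare}. So all solutions are global and bounded. Since $\phi_n$ is $C^2$ and semialgebraic, they converge by Lemma~\ref{lem:known}(i). By (i), the derivative of the time-one map has an eigenvalue greater than one at each nonminimizing critical point. Lemma~\ref{lem:known}(ii) shows that almost every solution converges to a minimizer.

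The centered minimizers form a compact manifold with normal space $N(\bfy^*)$ at $\bfy^*$. Let $s(t)$ be the distance to it from the centered solution. By Proposition~\ref{prop:transfer}(ii) and continuity of the Hessian, $\frac{d}{dt}s^2\le-c_0s^2$ once $s$ is small. The speed is at most a constant times $s$, so (iii) holds with $c=c_0/2$.
\end{proof}

The exponent $c$ does not depend on $n$, although the prefactor in (iii) depends on $n$ and on the initial guess. We also show that, for $k=d$, the flow solves the semidefinite relaxation exactly.

\begin{prop}\label{prop:sdp}
Let $k=d$ in Theorem~\ref{thm:main}. After decreasing $\eta$ and increasing $n_0$, the configuration $\bfy^*$ minimizes~\eqref{model:potential} over all target dimensions. Every minimizer in any higher dimension lies in an affine subspace of dimension $d$.
\end{prop}

\begin{proof}
Consider the property that $L_{y^*}[v]>0$ for every nonzero scalar $v$ orthogonal to the constants and to the coordinates of $y^*$. For $\mcS(\gamma)$ we have $T=\lambda\Sigma$, so it follows from the Gaussian Poincar\'e inequality. Under (L) it follows from~\eqref{eq:ground}. It passes from $\mcS$ to $\mcS_n$ by the argument that excludes~\eqref{eq:degenerate}, applied to scalar functions and $\mcA_n=a(|\partial y_n^*|)$. Hence it holds for large samples.

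The constants and the coordinates of $\bfy^*$ lie in the kernel of $L_{\bfy^*}$, by the equilibrium equation. So this form is nonnegative and has exactly that kernel. Both claims now follow from~\eqref{eq:certificate}.
\end{proof}

\section{Computational Scheme and Examples}
As in~\cite{JJL}, the system can be integrated by the forward Euler method,
\begin{equation}\label{model:euler}
\bfy_i^{t+\Delta t}=\bfy_i^t-\Delta t\,n\nabla_{\bfy_i}\phi_n(\bfy^t).
\end{equation}
One iteration costs $O\big(k\sum_i(|\mcN_i|+m)\big)$. This is $O(kn\log^2n)$ if $n\eps_n^d=\log^2n$. Neither shortest paths nor eigenvectors are computed.

\begin{prop}
Under the conclusions of Theorem~\ref{thm:main}, fix $n\ge n_0$ and $M\in\mbR$. For all sufficiently small $\Delta t$, the scheme~\eqref{model:euler} converges to a rigid motion of $\bfy^*$ from almost every initial guess with $\phi_n<M$.
\end{prop}

\begin{proof}
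The set $\{\phi_n\le M\}$ is compact modulo translations. So the gradient and Hessian are bounded within distance one of it. For small $\Delta t$, the update therefore maps $\{\phi_n<M\}$ into itself, has an invertible derivative, and satisfies the descent condition in Lemma~\ref{lem:known}(i). It also preserves the center of mass. Both parts of that lemma apply.
\end{proof}

Our first example is a Swiss roll with Gaussian sampling. Let $\Omega$ be a rectangle of Gaussian measure close enough to one, let $\rho$ be $\gamma$ conditioned on $\Omega$, and let $\iota$ wind the first coordinate along a spiral with any number of turns. Condition (G) holds. For $k=2$ the flow recovers both hidden coordinates to accuracy $\theta$. For $k=1$ and $\sigma_1>\sigma_2$, it recovers the arclength along the spiral.

The cables are essential here. The quadratic energy $\E|\nabla u|^2$ under $\gamma$ has Hermite polynomials as eigenfunctions, with eigenvalues $l_1/\sigma_1+l_2/\sigma_2$ for integers $l_1,l_2\ge0$. If $\sigma_1>2\sigma_2$, its first two nonconstant eigenfunctions are $z_1$ and $z_1^2-\sigma_1$. The corresponding spectral embedding collapses the sheet to a parabola, a failure of the kind studied in~\cite{Goldberg}.

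Our second example thickens the folded three-point chain $0,1,0$ of~\cite{JJL}. It shows that Theorem~\ref{thm:main} does not hold for all admissible densities.

\begin{prop}\label{prop:clusters}
Let $k=d=1$. There is a smooth admissible density on $(-1,1)$ with the following property. For every small $\lambda$, almost surely for all large $n$, the solutions of~\eqref{model:flow} from a nonempty open set of initial guesses do not converge to a global minimizer.
\end{prop}

\begin{proof}
First let $Z$ be uniform on $\{-1,0,1\}$. For a $1$-Lipschitz function $y$, put $s=y(1)-y(0)$ and $t=y(-1)-y(0)$. Then
\[
h(y):=|\Cov(y,Z)|=\tfrac13|s-t|,\qquad\Var y=\tfrac29\big((s-t)^2+st\big).
\]
Thus $\Var y\le\frac16$ if $h(y)=\frac16$, and $\Var y\le\frac29$ if $h(y)\le\frac16$. On the other hand, $\Var|Z|=\frac29$ and $\Var Z=\frac23$.

Choose a smooth, even, admissible $\rho$ weakly close to this law, and a smooth, even, $1$-Lipschitz function $v$ close to $|z|$. By the Arzel\`a--Ascoli theorem, we may assume that under $\rho$ every $1$-Lipschitz $y$ satisfies $\Var y<\Var v$ if $h(y)=\frac16$, and $\Var y<\Var Z$ if $h(y)\le\frac16$. For small $\lambda$, Lemma~\ref{lem:stiff} then shows that all $y\in X_3$ satisfy
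\[
h(y)=\tfrac16\ \Longrightarrow\ \phi(y)>\phi(v),\qquad h(y)\le\tfrac16\ \Longrightarrow\ \phi(y)>\phi(z).
\]

Centered sample configurations with potentials bounded above are bounded in $X_3$. By (C2) and the convexity of $\Phi$, they have subsequential limits with $\phi(y)\le\liminf\phi_n(y_n)$. Hence both implications hold for large samples, with the empirical version $h_n$ of $h$, and with $\phi_n(v)+1/n$ in place of $\phi(v)$. The open set
\[
\{h_n<\tfrac16,\ \phi_n<\phi_n(v)+1/n\}
\]
contains $v$ for large $n$. It is forward invariant by the first implication. Its closure contains no global minimizer by the second.
\end{proof}

\section{Conclusion}
We have shown that local distances and a repulsion from two random remote points can unfold a manifold from almost every initial guess, directly in the target dimension. For hidden densities near a Gaussian, sliding motions destabilize all folds, and the only stable formation performs an approximate principal component analysis of the hidden coordinates.

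The thresholds $\eta$ and $n_0$ come from compactness and are not explicit, and we have no bound on the time spent near saddles. It remains open whether the result holds for all log-concave densities when $k=d\ge2$, in particular for the uniform density on a rectangle. It is also open whether the original force laws~\eqref{model:JJL} admit a comparable guarantee.

\end{document}
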